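# When Can Forward Passes Avoid Paying for Gauss-Newton Curvature? Nearly Matching Query Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order fine-tuning minimizes a composite loss $L=g\circ h$ from forward passes, and its guarantees scale with the Hessian trace. The recent GaNsZO optimizer also reads the output of $h$ and differentiates $g$, yet its rate still scales with the trace. We determine, up to logarithms, the best rate that such access allows. We assume that $g$ is known and convex and that the output dimension is unrestricted. We also assume that fixed, unknown matrices bound the Gauss-Newton part of the Hessian (trace $\tau$) and the residual part (trace $\rho$, norm $\ell$). With $d$ parameters and initial gap $\Delta$, finding an $\epsilon$-stationary point takes

$$\tilde\Theta\left(\min\left\{\frac{(\tau+\rho)\Delta}{\epsilon^2},\ \frac{d\ell\Delta}{\epsilon^2},\ \frac{\sqrt{d\ell\rho}\,\Delta}{\epsilon^2}+d\left(\frac{\sqrt{\ell\rho}\,\Delta}{\epsilon^2}\right)^{2/3}\right\}\right)$$

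exact forward-mode queries, provided $d$ and $\ell\Delta/\epsilon^2$ exceed a fixed power of the logarithm of their product. The lower bound holds for all randomized algorithms. In particular, the trace rate is nearly optimal until the Gauss-Newton trace exceeds $\sqrt{d\ell\rho}$. The third term is attained by a new deterministic method, which saves queries but not memory.

## 1 Introduction

MeZO (Malladi et al., 2023) fine-tunes a language model from loss values along random directions. Its iteration count is governed by the trace of the Hessian. A forward pass, however, produces an entire hidden state $h(\theta)$, and the map $g$ from that state to the loss is known.

GaNsZO (2026) uses this information. It splits the Hessian into a Gauss-Newton term and a residual term, and estimates the first from a difference of hidden states. It drops the second, which is observed to be smaller. Its Theorem 4.1 states the rate $d_{\rm eff}\max\{L_1\Delta/\epsilon^2,\ L_1\Delta\sigma^2/\epsilon^4\}$, where $d_{\rm eff}L_1$ bounds the Hessian trace. The method therefore pays in full for the curvature that it can see. This raises a question: *can any forward-pass method avoid paying for Gauss-Newton curvature, and what must it pay instead?*

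We answer it for convex outer losses under fixed matrix bounds on the two terms (Assumptions 3.1 and 3.2). Our contributions are:

1. **An algorithm.** We give a Gauss-Newton method that learns which directions of the Jacobian change quickly and refreshes the others rarely. Its query count depends only logarithmically on $\tau$. At high accuracy it is $\tilde O(\sqrt{d\ell\rho}\,\Delta/\epsilon^2)$.
2. **A matching lower bound.** No randomized algorithm beats the better of this method and Gaussian directional descent by more than logarithmic factors. This holds whenever $d$ and $\ell\Delta/\epsilon^2$ are at least polylogarithmic.
3. **Consequences for existing rates.** Under the same kind of size condition, both terms of the rate stated for GaNsZO are necessary up to logarithms when every query uses a fresh mini-batch. For scalar objectives, the trace rate is nearly optimal without the high-dimension requirements of earlier lower bounds.

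## 2 Related Works

**Zeroth-Order Complexity.** Write $T=\ell\Delta/\epsilon^2$ for an $\ell$-smooth objective, and let $E$ be its effective dimension. Gaussian directions need $O(dT)$ queries (Nesterov & Spokoiny, 2017), and $O(ET)$ under a trace bound (Malladi et al., 2023; Peng et al., 2026). The closest lower bounds concern scalar oracles. Peng et al. (2026) prove a randomized $\Omega(ET)$ bound when $ET\le d$. Xia & Yuan (2026) prove $\Omega(dT)$ for function values when $d\gtrsim T\log T$. Peng et al. leave the randomized $\Omega(dT)$ bound open when directional derivatives are also returned. These results do not separate the two parts of the Hessian, and they do not reach $T>d$.

**Composite Methods.** Linearizing $h$ while keeping $g$ exact is classical (Cartis et al., 2011; Drusvyatskiy & Paquette, 2019). With finite differences it takes $O(d\epsilon^{-2})$ evaluations to meet a stationarity test suited to nonsmooth $g$ (Davar & Grapiglia, 2024). Yudin & Gasnikov (2026) prove lower bounds for methods of Gauss-Newton type. Halikias et al. (2026) study linear problems with forward products only. Our algorithm borrows the reuse of stale derivatives (Doikov et al., 2023) and the counting of learned directions against a trace budget (Peng et al., 2026).

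**Hard Instances.** We use the gated-chain principle of Carmon et al. (2020) and the Bernoulli oracle of Arjevani et al. (2023). Long chains are already known in logarithmic dimension (Wu et al., 2026) and in fixed dimension (arXiv:2612.39689). Ours is built from a binary counter indexed as in Fenwick (1994). Its links are hidden by a random codebook, following the idea of wiretap coding (Wyner, 1975). The new feature is that every link costs nearly $d$ queries while using little residual curvature.

## 3 Motivation and Analysis

### 3.1 Preliminaries

Let $h:\mathbb R^d\to\mathbb R^m$ and $g:\mathbb R^m\to\mathbb R$ be $C^2$, with $g$ convex and $m$ arbitrary. Let $J$ be the Jacobian of $h$, and let $L=g\circ h$ satisfy $L(0)-\inf L\le\Delta$. Then

$$\nabla^2L=G+\sum_i\partial_ig(h)\,\nabla^2h_i,\qquad G=J^\top\nabla^2g(h)\,J.$$

**Assumption 3.1 (Gauss-Newton part).** Some $\Gamma\succeq0$ with $\operatorname{tr}\Gamma\le\tau$ satisfies $G(\theta)\preceq\Gamma$ for all $\theta$.

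**Assumption 3.2 (Residual part).** Some $M\succeq0$ with $\|M\|\le\ell$ and $\operatorname{tr}M\le\rho$ satisfies

$$-M\preceq\sum_iu_i\nabla^2h_i(\theta)\preceq M\qquad\text{for all }\theta\text{ and all }u\in U:=\nabla g(\mathbb R^m).$$

The set $U$ is bounded for cross-entropy with a fixed linear head. For the squared loss, Assumption 3.2 covers only affine $h$. We take $0<\ell\le\rho\le d\ell$.

A *query* $(\theta,z)$ returns $h(\theta)$ and $J(\theta)z$. This is the limit of the two forward passes of GaNsZO as the perturbation vanishes, and it includes ordinary evaluations of $h$. The algorithm knows $g$ and the numerical parameters, but not $\Gamma$ or $M$. Only queries are charged. It must output $\hat\theta$ with $\|\nabla L(\hat\theta)\|\le\epsilon$ with probability at least $2/3$. Set

$$T=\frac{\ell\Delta}{\epsilon^2}\ge1,\qquad E=\frac\rho\ell,\qquad\Lambda=\max\Big\{1,\ \min\big\{(d/E)^{1/2},(T/E)^{1/3}\big\}\Big\},$$

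$$\mathcal Q=\min\Big\{\tau+\rho,\ \frac{d\ell}\Lambda\Big\}\frac\Delta{\epsilon^2}.$$

Up to a factor of two, $\mathcal Q$ is the expression in the abstract. Throughout, $C$ and $O(\cdot)$ involve only absolute constants.

### 3.2 Revisiting the Residual Term

Put $|w|_U=\sup_{u\in U}|\langle u,w\rangle|$ and $\|v\|_M=(v^\top Mv)^{1/2}$. The mean value theorem gives $|g(w)-g(w')|\le|w-w'|_U$. If $-M\preceq H\preceq M$, then $|v^\top Hv'|\le\|v\|_M\|v'\|_M$. Integrating along segments yields

$$|(J(\theta)-J(\theta'))v|_U\le\sqrt\ell\,\|\theta-\theta'\|\,\|v\|_M,\tag{1}$$

$$|L(\theta+s)-g(h(\theta)+J(\theta)s)|\le\tfrac\ell2\|s\|^2.\tag{2}$$

Neither inequality involves $\tau$. Once the Jacobian is known, Gauss-Newton curvature is free. The term that GaNsZO discards determines how quickly this knowledge expires.

## 4 Our Method

### 4.1 Motivation

Consider steps of length about $\epsilon/\ell$. By (1), $2^i$ steps can change $Jv$ by $\epsilon$ only if $v^\top Mv\gtrsim\ell/4^i$. At most $O(4^iE)$ orthonormal directions have this property. We therefore keep a subspace $V_i$ for each time scale $2^i$, refresh it on that scale, and enlarge it when a step fails.

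### 4.2 Multiscale Lazy Gauss-Newton

Let $p=\lfloor\log_2\Lambda\rfloor$ and $\delta=\epsilon/(10\ell)$. At iteration $k$, write $k_i=2^i\lfloor k/2^i\rfloor$, let $\Pi_i$ project orthogonally onto $V_i$, and define

$$D_i=J(\theta_{k_i})-J(\theta_{k_{i+1}}),\qquad\hat J=J(\theta_{k_p})+\sum_{i<p}D_i\Pi_i.$$

**Algorithm 1.** Start with $k=0$, $\theta_0=0$ and $V_i=\{0\}$ for $0\le i<p$.

- **(A) Step.** Let $s$ minimize $g(h(\theta_k)+\hat Js)$ over $\|s\|\le\delta$. If $L(\theta_k+s)\le L(\theta_k)-\ell\delta^2$, set $\theta_{k+1}=\theta_k+s$, increase $k$ and repeat (A). Otherwise go to (B).
- **(B) Audit.** Compute every $D_i$ in full. If some unit vector $v\perp V_i$ has $|D_iv|_U>\ell\delta/p$, add $v$ to $V_i$ and return to (A). Otherwise go to (C).
- **(C) Finish.** Starting from $s_0=0$, run $\lceil C\log(2+\tau/\ell)\rceil$ iterations of
$$s_{i+1}=\arg\min_s\ g\big(h(\theta_k+s_i)+J(\theta_k+s_i)(s-s_i)\big)+\tfrac{9\ell}2\|s\|^2.$$
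Output $\theta_k$ plus the last iterate.

### 4.3 Theoretical Analysis

**Theorem 4.1 (Upper bound).** *Under Assumptions 3.1 and 3.2, Algorithm 1 outputs an $\epsilon$-stationary point after*

$$O\Big(\frac{dT}\Lambda\log^3(2d)+d\log(2+\tau/\ell)\Big)$$

*queries. The better of Algorithm 1 and Gaussian directional descent uses $O\big(\mathcal Q\,[\log^3(2d)+\log(2+\tau/\ell)]\big)$ queries.*

**Theorem 4.2 (Lower bound).** *Let $P=\log(2dT)$ and suppose $\min\{d,T\}\ge CP^{15}$. There is a smooth convex $g$, with $m\le d+1$, for which every randomized algorithm needs at least $\mathcal Q/(CP^{12})$ queries on some smooth $h$ satisfying the conditions of Section 3.1. If $\tau<\rho$, one may take $m=1$ and $g(w)=w$.*

**Theorem 4.3 (Informal).** *Suppose that each query uses a fresh mini-batch, the gradient variance is at most $\sigma^2$, and $d_{\rm eff}$ and $L_1\Delta/\epsilon^2$ are at least polylogarithmic. Then $\tilde\Omega\big(d_{\rm eff}\max\{L_1\Delta/\epsilon^2,\ L_1\Delta\sigma^2/\epsilon^4\}\big)$ queries are necessary.*

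Appendix A contains all proofs, including the formal version of Theorem 4.3.

## 5 Consequences

**Three regimes.** Up to logarithms, the complexity is the smaller of the trace rate $(\tau+\rho)\Delta/\epsilon^2$ and the following quantity.

| Accuracy | $dT/\Lambda$ | Dependence on $\epsilon$ |
|---|---|---|
| $T\le E$ | $dT$ | $\epsilon^{-2}$ |
| $E\le T\le d^{3/2}E^{-1/2}$ | $dE^{1/3}T^{2/3}$ | $\epsilon^{-4/3}$ |
| $T\ge d^{3/2}E^{-1/2}$ | $\sqrt{dE}\,T$ | $\epsilon^{-2}$ |

**Gauss-Newton dominance.** We always have $d\ell/\Lambda\ge\sqrt{d\ell\rho}\ge\rho$. In the range of Theorem 4.2, the trace rate is therefore nearly optimal whenever $\tau/\rho\le\sqrt{d/E}$. In the last regime this threshold is sharp up to logarithms. Beyond it, the price of the Gauss-Newton term stops growing with $\tau$, apart from a logarithm, but it exceeds the residual trace rate by a factor $\sqrt{d/E}$.

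**Scalar objectives.** Taking $\tau=0$ gives $\tilde\Omega(ET)$ for every $1\le E\le d$, with values and directional derivatives, whenever $\min\{d,T\}\ge CP^{15}$. This removes the condition $ET\le d$ of Peng et al. (2026) at a polylogarithmic cost. The case $E=d$ answers their question on directional derivatives up to the same cost.

## 6 Conclusions

Under fixed matrix bounds, we have determined the forward-pass complexity of composite losses up to logarithms. Substantially improving on the trace rate requires Gauss-Newton curvature to dominate by a factor of at least $\sqrt{d/E}$.

The results have three limitations. Algorithm 1 stores Jacobians, and we do not bound its arithmetic cost. The hard outer loss is purpose-built, so a particular loss such as cross-entropy with a small vocabulary may be easier. Finally, we do not determine the complexity for $m\ll d$, or the full dependence on $\tau$ and $\rho$ under mini-batch noise.

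## A Proofs

### A.1 Proof of Theorem 4.1

**Query count.** At most $\Delta/(\ell\delta^2)=100T$ steps are accepted. Since $\|\theta_{k_i}-\theta_{k_{i+1}}\|\le2^i\delta$, inequality (1) shows that each vector added to $V_i$ has $v^\top Mv>\ell/(p^24^i)$. These vectors are orthonormal, so

$$\dim V_i\le p^24^iE.$$

Hence there are at most $1+p^24^pE$ audits, each costing at most $(p+1)d$ queries.

Outside audits, $D_i\Pi_i$ needs updating only when $k$ reaches a positive multiple of $2^i$. An update costs $2\dim V_i$ queries, for a total of $O(p^22^pET)$. The matrices $J(\theta_{k_p})$ cost $d(1+100T/2^p)$ queries, and each trial step costs one more.

If $p\ge1$, the definition of $\Lambda$ gives $\Lambda ET\le dT/\Lambda$ and $\Lambda^2Ed\le dT/\Lambda$. In all cases $\max\{d,T\}\le dT/\Lambda$. So (A) and (B) cost $O((p+1)^3dT/\Lambda)$, and (C) costs $O(d\log(2+\tau/\ell))$.

**Correctness.** We have $J(\theta_k)-\hat J=\sum_{i<p}D_i(I-\Pi_i)$. On entering (C), therefore, $|(J(\theta_k)-\hat J)s|_U\le\ell\delta\|s\|$ for all $s$. By (2), the model in (A) is within $\frac32\ell\delta^2$ of $L(\theta_k+s)$ on the ball. Its minimizer was rejected, so

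$$L(\theta_k+s)>L(\theta_k)-4\ell\delta^2\qquad\text{for all }\|s\|\le\delta.$$

The function $\Psi(s)=L(\theta_k+s)+\frac{9\ell}2\|s\|^2$ is strongly convex, because $\nabla^2L\succeq-\ell I$. It exceeds $\Psi(0)$ on the sphere $\|s\|=\delta$. Its minimizer $s^*$ thus satisfies $\|s^*\|<\delta$ and $\|\nabla L(\theta_k+s^*)\|\le9\ell\delta$.

Let $\Psi_i$ be the function minimized in (C), and let $e_i=\|s_i-s^*\|$. Strong convexity of $\Psi_i$, inequality (2) and $\Psi(s^*)\le\Psi(s_{i+1})$ give

$$\tfrac{9\ell}2e_{i+1}^2\le\Psi_i(s^*)-\Psi_i(s_{i+1})\le\tfrac\ell2\big(e_i^2+\|s_{i+1}-s_i\|^2\big)\le\tfrac\ell2\big(3e_i^2+2e_{i+1}^2\big).$$

So $e_{i+1}^2\le\frac37e_i^2$. Since $L$ is $(\tau+\ell)$-smooth, the output has gradient norm at most $10\ell\delta=\epsilon$.

**Gaussian directions.** This part is standard. Update $\theta^+=\theta-\eta\langle\nabla L,z\rangle z$ with $z\sim\mathcal N(0,I)$ and $\eta=1/(3(\tau+\rho))$. We have $\nabla^2L\preceq H:=\Gamma+M$ and $\mathbb E\langle v,z\rangle^2z^\top Hz\le3\|v\|^2\operatorname{tr}H$. Hence $\mathbb EL(\theta^+)\le L(\theta)-\frac\eta2\|\nabla L\|^2$. By Markov's inequality, a uniformly chosen iterate among the first $\lceil18(\tau+\rho)\Delta/\epsilon^2\rceil$ succeeds with probability at least $2/3$. ∎

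### A.2 The Hard Instance

The construction has integer parameters $N,n,b\ge1$ and a real parameter $\Lambda\ge1$. It hides $N$ short keys $v_j\in\mathbb R^b$. Presenting key $j-1$ allows linear measurements of a long vector $a_j\in\mathbb R^n$, from which the outer loss decodes key $j$. Every approximately stationary point contains the last key.

**Codebook.** Let $\mathcal K=\{\pm b^{-1/2}\}^b$. The next lemma is proved in Section A.5.

**Lemma A.1.** *Let $n\ge C$, $b\le n/200$ and $q=\lfloor n/3000\rfloor$. There are disjoint finite sets $\mathcal C_v\subset\mathbb R^n$ and distributions $\mu_v$, for $v\in\mathcal K$, and a distribution $\mu_0$, such that:*

1. *The points of $\bigcup_v\mathcal C_v$ have norm at most $2$ and mutual distances at least $1$.*
2. *Each $\mu_v$ is supported within distance $1/8$ of $\mathcal C_v$.*
3. *For any deterministic procedure making at most $q$ adaptive linear measurements of $a$, the transcripts under $a\sim\mu_v$ and $a\sim\mu_0$ are within $e^{-n/C}$ in total variation.*

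**Ramps.** Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define

$$\pi_r(s)=\int_0^s\chi(u)\chi(r+2-u)\,du,\qquad\pi(s)=\pi_{20}(s+11)-\pi_{20}(11).$$

Both have slope in $[0,1]$ and second derivative $O(1)$. The ramp $\pi_r$ vanishes for $s\le0$, has slope $1$ on $[1,r+1]$, and is at most $r+2$. The ramp $\pi$ is bounded and equals $s$ on $[-10,10]$.

**Counter.** For $j=2^\nu(2k+1)\ge1$, set

$$r_j=2^{\nu/2},\qquad j^+=j+2^\nu,\qquad c(j)=(\nu,\ k\bmod2),\qquad t_j=2\sum_{i\le j}r_i,\qquad w_j=t_j-t_{j-2^\nu},$$

with $t_0=0$. We call $c(j)$ the *register* of $j$. The indices $j\le N$ use at most $2K$ registers, where $K=1+\lfloor\log_2N\rfloor$.

Counting multiples of each power of two gives $t_N\le7N$ and $w_j\le7r_j^2$. The indices $i$ with $i^+=j$ are $j-2^l$ for $0\le l<\nu$. Telescoping gives

$$w_j=2r_j+\sum_{i:\,i^+=j}w_i.\tag{3}$$

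Let $\vartheta_j(t)=\chi(1+(t-t_j)/r_j)$ and $W_0(t)=\int_0^t(1-\chi)$. For $j\ge1$ define

$$W_j(t)=\int_{-\infty}^t\big[\chi(u-t_{j-1})-\chi(u-t_j)\big]du+(w_j-2r_j)\vartheta_j(t)-w_j\vartheta_{j^+}(t),$$

$$\omega_j(t)=\chi\Big(1+\frac{t-t_{j-1}}{r_j}\Big)\,\chi\Big(1+\frac{t_{j^+}-t}{r_j}\Big).$$

Informally, $W_j$ is a reward for holding key $j$, which is later carried to key $j^+$. Put $I_0=(-\infty,1]$ and $I_j=[t_{j-1},t_j+1]$. We need three facts.

**(W1)** *For $j\ge1$, we have $0\le W_j\le7r_j^2$, $|W_j'|\le Cr_j$ and $|W_j''|\le C$. The support of $W_j$ lies in $[t_{j-1},t_{j^+}]$, where $\omega_j=1$. For $j\ge0$, we have $W_j'\le0$ outside $I_j$.*

Indeed, the first two terms of $W_j$ are nondecreasing and together rise from $0$ to $w_j$ on $I_j$. The third vanishes until $t_{j^+}-r_{j^+}\ge t_j+1$, and reaches $-w_j$ by $t_{j^+}$. The derivative bounds use $r_{j^+}\ge r_j\ge1$.

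**(W2)** *We have $\sum_{j=0}^NW_j'=1$ for $t\le t_N$, and $\sum_{j=1}^NW_j\le7N$ everywhere.*

The integrands telescope. By (3), the other terms sum to $-\sum_{j\le N<j^+}w_j\vartheta_{j^+}$, which is nonpositive and vanishes for $t\le t_N$.

**(W3)** *Call $j$ live at $t$ if $t\in[t_{j-1}-r_j,\ t_{j^+}+r_j]$, an interval containing the support of $\omega_j$. Each register has at most one live index.*

If $j'>j$ shares a register with $j$, then $j'\ge j+4\cdot2^\nu$. Both $j+2\cdot2^\nu$ and $j+3\cdot2^\nu$ lie in $(j^+,j'-1]$, so $t_{j'-1}-t_{j^+}\ge4r_j$.

**Objective.** The variable is $\theta=(t,(\xi_c)_c,(y_c)_c)$, with $\xi_c\in\mathbb R^b$ and $y_c\in\mathbb R^n$ for each of the $2K$ registers. For $\xi\in\mathbb R^b$ and $v\in\mathcal K$, let

$$R(\xi)=\sqrt{1+\|\xi\|^2},\qquad S_v(\xi)=2\langle v,\xi\rangle-R(\xi).$$

Then $-3R\le S_v\le R$, $\|\nabla S_v\|\le3$ and $\|\nabla^2S_v\|\le1/R$. The decoder is

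$$\Phi(\xi,y)=2\sum_{v\in\mathcal K}\sum_{\bar a\in\mathcal C_v}\chi\big(2-16\|y-\bar a\|^2\big)\,\pi(S_v(\xi)).$$

Its summands have disjoint supports. So $\Phi$ and its first two derivatives are bounded by an absolute constant $C_\Phi$. Put $A=8(C_\Phi+1)$ and $B=C_BK^2$, with $C_B$ a large absolute constant.

Independently for $j=1,\dots,N$, draw $v_j$ uniformly from $\mathcal K$ and then $a_j\sim\mu_{v_j}$. Set

$$s_j=S_{v_j}(\xi_{c(j)}),\qquad\gamma_0=1,\qquad\gamma_j=\chi\Big(\frac{s_j-1}{r_j}\Big),$$

$$\alpha_1=\omega_1,\qquad\alpha_j=\omega_j\,\chi\Big(\sum_{i=j-1}^N\omega_i\,\chi(s_i)\Big)\quad(j\ge2).$$

The loss is

$$\begin{aligned}L={}&B\Big(t-2\sum_{j=0}^NW_j\gamma_j\Big)-2\sum_{j=1}^N\omega_j\,\pi_{r_j}(s_j)-A\sum_{j=1}^N\alpha_j\Big[5+\Lambda\,\pi\Big(\frac{\langle a_j,y_{c(j)}\rangle}\Lambda\Big)\Big]\\&+\sum_c\Big(R(\xi_c)+\frac A2\|y_c\|^2-\Phi(\xi_c,y_c)\Big).\end{aligned}\tag{4}$$

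To write it as $g\circ h$, let

$$\phi(\theta)=\frac A2\|\theta\|^2-\sum_c\Phi(\xi_c,y_c),\qquad F=L-\phi,$$

$$h(\theta)=(F(\theta),\theta),\qquad g(w_0,w)=w_0+\phi(w).$$

The function $g$ does not depend on the random draws.

### A.3 Properties of the Instance

**Lemma A.2 (Curvature and gap).** *The function $g$ is convex, $\frac A2I\preceq G\preceq2AI$, and $L(0)-\inf L\le CK^2N$. The inequality of Assumption 3.2 holds for a matrix $M$ with*

$$\|M\|\le CK^3\Lambda,\qquad\operatorname{tr}M\le CK^3\Big(Kb\Lambda+\frac{\min\{N,2Kn\}}\Lambda\Big).$$

*Proof.* We have $G=\nabla^2\phi$, so the choice of $A$ gives the first two claims.

Every $u\in U$ has $u_0=1$, so $\sum_iu_i\nabla^2h_i=\nabla^2F$. Since $\chi'(u)\le C\max\{u,0\}$ and $s_j\le R$, we have $\|\nabla\gamma_j\|\le C/r_j$ and

$$\|\nabla^2\gamma_j\|\le\frac C{r_j^2}+\frac{\chi'((s_j-1)/r_j)}{r_jR}\le\frac C{r_j^2}.$$

By (W1), $W_j\gamma_j$ has Hessian $O(1)$. So does $\omega_j\pi_{r_j}(s_j)$, since $|\omega_j'|\le C/r_j$ and $|\omega_j''|\le C/r_j^2$. At most $2K$ indices are live, so $\|\nabla\alpha_j\|\le CK$ and $\|\nabla^2\alpha_j\|\le CK^2$. Writing $x=(t,\xi)$, we obtain

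$$\|\nabla^2_{xx}F\|\le CK^3\Lambda,\qquad\|\nabla^2_{xy}F\|\le CK^2,\qquad\|\nabla^2_{yy}F\|\le CK/\Lambda.$$

Moreover, $F$ depends on $y$ only through $\Pi y$, where $\Pi$ projects onto the span of the $a_j$, each placed in its register. Thus $M=CK^3(\Lambda I_x\oplus\Lambda^{-1}\Pi)$ works.

For the gap, $L(0)=O(K)$. We have $t-2W_0\ge-2$, so by (W2) the first term of (4) is at least $-CBN$. The second is at least $-CN$. Since $|\Lambda\pi(u/\Lambda)|\le|u|$, the remaining terms contribute at least $\frac A2\|y_c\|^2-C\|y_c\|-C\ge-C'$ per register. ∎

**Lemma A.3 (Stationary points).** *If $\|\nabla L(\theta)\|\le1/10$, then $s_N>1$.*

*Proof.* *Step 1: the variables $y_c$.* Let $j$ be live and $c=c(j)$. The bound on $\nabla_{y_c}L$ gives

$$\big\|y_c-\alpha_j\,\pi'(\langle a_j,y_c\rangle/\Lambda)\,a_j\big\|\le(C_\Phi+1/10)/A\le1/8.$$

As $\|a_j\|\le17/8$, it follows that $\|y_c\|\le9/4$ and $|\langle a_j,y_c\rangle|\le5$. Hence the square bracket in (4) lies in $[0,10]$, and $\|y_c-\alpha_ja_j\|\le1/8$.

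*Step 2: $\alpha_j=1$ implies $\gamma_j=1$.* In this case $\omega_j=1$, and $y_c$ is within $1/4$ of $\mathcal C_{v_j}$. So $\Phi(\cdot,y_c)=2\pi(S_{v_j}(\cdot))$.

Freeze all variables except $\xi_c$. By (W3), $L$ equals $R(\xi_c)$ plus a function of $s_j$. Let $-\lambda$ be the derivative of that function. The $\alpha_i$ and $\gamma_j$ are nondecreasing in $s_j$, and $W_j$ and the live brackets are nonnegative. Therefore

$$\lambda\ge2\pi'(s_j)+2\pi_{r_j}'(s_j)\ge0.\tag{5}$$

With $u=\xi_c/R(\xi_c)$, the gradient is $\nabla_{\xi_c}L=(1+\lambda)u-2\lambda v_j$. Its inner product with $v_j$ is at most $1-\lambda$, so $\lambda\le1.1$. By (5), $s_j\notin[-10,r_j+1]$.

Suppose $s_j<-10$. Then $\langle u,v_j\rangle<1/2$. The gradient bound also gives $\langle u,v_j\rangle\ge-1/10$, and bounds the component of $u$ orthogonal to $v_j$ by $1/10$. So $\|u\|^2\le0.26$ and $R=(1-\|u\|^2)^{-1/2}<2$. This gives $s_j\ge-3R>-6$, a contradiction. Hence $s_j>r_j+1$ and $\gamma_j=1$.

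*Step 3: the variable $t$.* We have $|\omega_j'|\pi_{r_j}\le C$ and $|\partial_t\alpha_j|\le CK$. With Step 1, this gives

$$\partial_tL=B\Big(1-2\sum_{j=0}^NW_j'\gamma_j\Big)+O(K^2),$$

where the error does not depend on $B$. For large $C_B$, it follows that

$$0<\sum_{j=0}^NW_j'\gamma_j<1.\tag{6}$$

Some $j$ therefore has $W_j'>0$ and $\gamma_j>0$. By (W1), $t\in I_j$. If $j\ge1$, then also $\omega_j=1$ and $s_j>1$.

Suppose $j<N$. Then $t<t_{j+1}\le t_N$. Every $i\ge1$ with $W_i'(t)\ne0$ has $i\le j+1$ and $\omega_i=1$. For such $i$ we have $\alpha_i=1$: either $i=1$, or the sum defining $\alpha_i$ contains $\omega_j\chi(s_j)=1$. Step 2 gives $\gamma_i=1$. By (W2), the sum in (6) equals $1$, a contradiction. So $j=N$. ∎

Say that a point *finds* key $j$ if $s_j\ge0$. Let $q'=\lfloor q/2\rfloor$.

**Lemma A.4 (Information).** *Let an algorithm name at most $Q$ points, counting its output. Except with probability $N(e^{-n/C}+NQe^{-b/8})$, it makes at least $Nq'$ queries before naming any point that finds key $N$.*

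*Proof.* Condition on the algorithm's random choices. Let $\iota_j$ be the index of the first point that finds some key $i\ge j$, and put $\iota_0=1$. Call a query *$j$-active* if $j=1$ or it finds key $j-1$. The $j$-active queries before $\iota_j$ lie in $[\iota_{j-1},\iota_j)$, and these intervals are disjoint.

It thus suffices to bound, for each $j$, the probability of the event $\mathcal E_j$ that $\iota_j\le Q$ and fewer than $q'$ $j$-active queries precede $\iota_j$.

Condition on $(v_i,a_i)_{i<j}$. Obtain $F^{(j)}$ from $F$ by replacing $s_i$ with $-1$ for all $i\ge j$. The two functions agree near any point that finds no key $i\ge j$. In $F^{(j)}$, we have $\alpha_i=0$ for $i>j$, and $\alpha_j$ vanishes near every query that is not $j$-active. So the replies for $F^{(j)}$ depend on the remaining randomness only through two linear measurements of $a_j$ per $j$-active query, one from $\theta$ and one from $z$.

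Run the algorithm on $F^{(j)}$ until it halts, names $Q$ points, or names $q'$ $j$-active queries. This run makes at most $q$ measurements. On $\mathcal E_j$ it names the same points as the true run through index $\iota_j$, so it finds a key $i\ge j$.

By Lemma A.1, replacing $a_j$ with an independent sample from $\mu_0$ changes the probability of finding such a key by at most $e^{-n/C}$. After the replacement, the named points are independent of $v_j,\dots,v_N$. For fixed $\xi$, the inequality $S_v(\xi)\ge0$ requires $\langle v,\xi\rangle>\|\xi\|/2$. By Hoeffding's inequality this has probability at most $e^{-b/8}$. Hence $\Pr(\mathcal E_j)\le e^{-n/C}+NQe^{-b/8}$. ∎

### A.4 Proofs of the Lower Bounds

*Proof of Theorem 4.2.* The hypothesis makes $P$ larger than any required absolute constant.

**Case $\tau\ge\rho$.** Use $\Lambda$ from Section 3.1 and set

$$N^*=T/\Lambda,\qquad n^*=\min\{d,\ \Lambda(\tau+\rho)/\ell\}.$$

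Then $N^*n^*=\mathcal Q$, $N^*\ge T^{2/3}$ and $n^*\ge1$. The definition of $\Lambda$ also gives

$$\min\{N^*,d\}\le E\Lambda^2.\tag{7}$$

Choose

$$N=\lfloor N^*/P^{10}\rfloor,\qquad n=\lceil\max\{n^*/P^2,\ P^2\}\rceil,\qquad b=\lceil30P\rceil.\tag{8}$$

Then $N\ge1$, $K=O(P)$, and Lemma A.1 applies. The instance has $1+2K(b+n)=O(d/P+P^3)\le d$ coordinates. We pad it with coordinates that $h$ ignores.

Let $\Delta_0=CK^2N$ be the gap bound in Lemma A.2. Multiply $g$ by $\beta=\Delta/\Delta_0$ and replace $h(\theta)$ by $h(10\epsilon\theta/\beta)$. The gap becomes at most $\Delta$, and the threshold $1/10$ becomes $\epsilon$. Both parts of the Hessian are multiplied by

$$100\epsilon^2\Delta_0/\Delta=O\big(\ell/(P^8\Lambda)\big).$$

By Lemma A.2, inequality (7) and $n=O(P^2n^*)$, the rescaled instance has

$$\|M\|=O(\ell/P^5),\qquad\operatorname{tr}M=O(\rho/P^3),\qquad\operatorname{tr}\Gamma=O((\tau+\rho)/P^5).$$

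It therefore satisfies both assumptions.

Consider an algorithm that makes fewer than $Nq'$ queries. Apply Lemma A.4 with $Q=Nq'\le e^P$. By Lemma A.3, its success probability on the random instance is at most $e^{P-P^2/C}+e^{3P-30P/8}<1/4$. It therefore misses the required guarantee on some fixed instance. Finally, $Nq'\ge\mathcal Q/(CP^{12})$.

**Case $\tau<\rho$.** Build the instance with $\Lambda$ replaced by $1$, using (8) with $N^*=T$ and $n^*=E$. Then $N^*n^*\ge\mathcal Q/2$. Present it as $h=L$ and $g(w)=w$, and rescale $h$ so that $L$ changes as above. The replies can be computed from those of the previous presentation, so Lemma A.4 still applies.

Now $\Gamma=0$. Before rescaling, $M=CK^3I$ on the used coordinates is valid. After rescaling, $\|M\|=O(\ell/P^5)$ and $\operatorname{tr}M=O(\rho/P^2)$. The conclusion follows as before. ∎

For the stochastic result, let $L(\theta)=\mathbb E_{\mathcal B}\,g(h(\theta;\mathcal B))$. Each query is answered using a fresh independent $\mathcal B$.

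**Theorem A.5.** *Let $d\ge d_{\rm eff}$, and set*

$$T_1=L_1\Delta/\epsilon^2,\qquad V=\max\{1,\sigma^2/\epsilon^2\},\qquad P=\log(2d_{\rm eff}T_1V).$$

*Suppose $\min\{d_{\rm eff},T_1\}\ge CP^{15}$. Then every randomized algorithm needs at least $d_{\rm eff}T_1V/(CP^{16})$ queries on some instance with known convex $g$ and the following properties:*

1. *The gap is at most $\Delta$, and the gradient variance is at most $\sigma^2$.*
2. *A fixed $H$ with $\|H\|\le L_1$ and $\operatorname{tr}H\le d_{\rm eff}L_1$ satisfies $-H\preceq\nabla^2L\preceq H$.*
3. *The Gauss-Newton matrix does not depend on $\mathcal B$, and $H/(CP^3)\preceq G\preceq H$.*

The last property is the Gauss-Newton comparability assumed by GaNsZO, with a polylogarithmic constant.

*Proof.* Use the instance $h=(F,\theta)$ with $\Lambda=1$, and use (8) with $N^*=T_1$ and $n^*=d_{\rm eff}$. Let $\mathcal B\sim\mathrm{Bernoulli}(p_0)$, and multiply each $\pi(\langle a_j,y_{c(j)}\rangle)$ in $F$ by $\mathcal B/p_0$. This changes neither $L$ nor $G$.

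Take $H=CK^3I$ on the used coordinates and rescale as before. Hessians are multiplied by $O(L_1/P^8)$, so Lemma A.2 gives the gap bound and properties 2 and 3.

Before rescaling, $\sum_j\alpha_j\pi(\langle a_j,y_{c(j)}\rangle)$ has gradient $O(K^2)$. The rescaled variance is therefore at most $C'K^4\epsilon^2(1/p_0-1)$, for some absolute $C'\ge1$. Choose $1/p_0=1+\sigma^2/(C'K^4\epsilon^2)$. Then property 1 holds, and $V/(CP^4)\le1/p_0\le2V$.

A query with $\mathcal B=0$ measures no $a_j$. In the proof of Lemma A.4, condition also on the batches and require $\mathcal B=1$ in the definition of an active query. Outside an event with the same probability bound, success then requires $Nq'$ queries with $\mathcal B=1$.

With a budget of $Nq'/(4p_0)$ queries, Markov's inequality bounds the probability of this by $1/4$. At most $e^P$ points are named, so the exceptional event has probability below $1/4$. The success probability is thus below $1/2$, and $Nq'/(4p_0)\ge d_{\rm eff}T_1V/(CP^{16})$. ∎

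### A.5 Proof of Lemma A.1

We use the standard chi-squared bounds $\Pr(\chi^2_k\ge4k)\le e^{-k/2}$ and $\Pr(\chi_k^2\le k/2)\le e^{-k/16}$.

Draw each $\mathcal C_v$ as $Z=\lceil e^{n/100}\rceil$ independent samples from $\mathcal N(0,I/n)$. There are at most $e^{n/50}$ points in total. By a union bound, claim 1 holds with probability tending to one.

Let $\varsigma=1/16$. For $O\in\mathbb R^{n\times q}$ with orthonormal columns and $x\in\mathbb R^q$, define

$$\kappa(O,x,\bar a)=\exp\Big(-\frac{n\|x-O^\top\bar a\|^2}{2\varsigma^2}\Big)\in[0,1].$$

Its mean over $\bar a\sim\mathcal N(0,I/n)$ is

$$\bar\kappa(x)=257^{-q/2}\exp\Big(-\frac{n\|x\|^2}{2(1+\varsigma^2)}\Big).$$

For $\|\bar a\|\le2$, both functions are $C\sqrt n$-Lipschitz in $(O,x)$. The pairs $(O,x)$ with $\|x\|\le1$ have a net of mesh $Z^{-1/3}/(C\sqrt n)$ and size at most $\exp(Cn^3)$. At each net point, the average of $\kappa$ over $\mathcal C_v$ differs from $\bar\kappa$ by more than $Z^{-1/3}$ with probability at most $2\exp(-2Z^{1/3})$. A union bound lets us fix a codebook that satisfies claim 1 and

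$$\Big|\frac1Z\sum_{\bar a\in\mathcal C_v}\kappa(O,x,\bar a)-\bar\kappa(x)\Big|\le3Z^{-1/3}\qquad\text{for all }v,\ O\text{ and }\|x\|\le1.\tag{9}$$

Let $\mu_v'$ be the law of a uniform point of $\mathcal C_v$ plus independent $\mathcal N(0,\varsigma^2I/n)$ noise. Let $\mu_0=\mathcal N(0,(1+\varsigma^2)I/n)$.

By orthogonalizing and padding, we may assume that the procedure makes exactly $q$ orthonormal measurements. Its transcript $x$ determines the measurement frame $O(x)$. Under an isotropic Gaussian, the component orthogonal to the previous measurements remains an isotropic Gaussian after conditioning on their outcomes. Multiplying the conditional densities shows that the likelihood ratio of the transcript under $\mu_v'$ and $\mu_0$ is

$$\frac{Z^{-1}\sum_{\bar a\in\mathcal C_v}\kappa(O(x),x,\bar a)}{\bar\kappa(x)}.$$

Under $\mu_0$, we have $n\|x\|^2\le4q(1+\varsigma^2)$ except with probability $e^{-q/2}$. On that event $\|x\|\le1$ and $\bar\kappa(x)\ge e^{-5q}$. By (9), the ratio is then at least $1-3e^{5q-n/300}\ge1-3e^{-n/600}$. The total variation distance is therefore at most $e^{-q/2}+3e^{-n/600}$.

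Finally, obtain $\mu_v$ from $\mu_v'$ by conditioning the noise to have norm at most $1/8$. This gives claim 2 and adds at most $e^{-n/2}$ to the distance, which proves claim 3. ∎
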